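# What Inequality Adds to Property Graph Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two of the three assertion keywords of PG-Keys become redundant once queries may test inequality. We ask the converse question. Suppose that a constraint can be written without inequality using many shared variables, and also as PG-Keys with inequality. Can it be written as PG-Keys without inequality? We answer this for conjunctive patterns without label alternation. If infinite graphs are allowed, the answer is yes, and an analogous statement holds for Graph Generating Dependencies (GGD) with any number of shared variables. On finite graphs, inequalities can still be erased from such PG-Keys if one adds a possibly infinite set of Graph Functional Dependencies (GFD). Finitely many need not suffice. They do suffice when the chase terminates, and expressibility in PG-Keys is then decidable. With two shared variables, elimination fails on finite graphs: for every $m$, some equality-only constraints are expressible with two shared variables and inequality, but by no set of equality-only GFDs and GGDs with $m$ shared variables.

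## 1 Introduction

A constraint language is shaped by the comparisons that its queries can make and by the information that passes from the body of a constraint to its head. For property graphs, Graph Generating Dependencies (GGD) [4] pass any number of variables, while Graph Functional Dependencies (GFD) [3] only assert predicates in the head. PG-Keys [2] pass a single variable, and add the keywords `MANDATORY`, `EXCLUSIVE` and `SINGLETON`.

Dumbrava, Francis, Marsault and Sailly [1] compared these languages by means of the fragments $n$GGD, in which at most $n$ variables are shared. They obtained two hierarchies. With equality only, PG-Keys amount to 1GGD together with GFD. With inequality, they amount to 1GGD alone, so inequality can replace `EXCLUSIVE` and `SINGLETON`.

We study how the two hierarchies intersect: *on equality-only constraints, are these two keywords all that inequality provides?* There is a reason to expect more. Inequality can count, and counting can replace sharing. If $x$ has exactly two neighbors, then a head that asks for two distinct neighbors of $x$ refers to both of them, although neither is shared. To our knowledge, it has not been asked whether such devices make any further equality-only GGD expressible.

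| Graphs | $n$ | Can inequality be eliminated? | Reference |
|---|---|---|---|
| finite and infinite | any | yes, with finitely many GFDs | Theorem 6 |
| finite | 1 | yes, but infinitely many GFDs may be needed | Theorem 18 |
| finite, terminating chase | 1 | yes, with finitely many GFDs | Theorem 18 |
| finite | 2 | no, and no fixed number of shared variables compensates | Theorem 21 |

**Figure 1.** A finite set of equality-only GGDs is assumed equivalent to a finite set of $n$GGDs with inequality. The table says whether it is equivalent to equality-only $n$GGDs and GFDs.

**Contributions.** Our results concern conjunctive patterns without label alternation. The positive ones fail without this restriction (Proposition 8).

1. *Elimination of inequality.* We prove a preservation theorem on finite graphs. If the models of a finite set of 1GGDs are closed under products and retracts, then its inequalities can be erased, provided that the GFDs it implies are added.
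2. *Deciding expressibility.* For equality-only GGDs with a terminating chase, PG-Keys with and without inequality express the same finite sets. We give an effective test, which also produces the keys.
3. *Separation results.* The infinite set of GFDs cannot always be replaced by a finite one. Moreover, with two shared variables, inequality can do the work of arbitrarily many.

The contrast between one and two shared variables appears only on finite graphs. It singles out the choice made in PG-Keys: adding one equality-only 2GGD to a set of keys already produces an unbounded gap.

**Outline.** Section 2 fixes the setting. Section 3 defines erasure and treats infinite graphs. Sections 4 and 5 treat finite graphs with one and two shared variables. Section 6 reviews related work and Section 7 concludes. The positive results of Section 4 use an amalgamation theorem of Otto, quoted as Theorem 10. The other results do not depend on it.

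## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. We fix a finite set $\mathsf{Cst}$ of at least two values, containing the constants of the finite sets of constraints under discussion.

### 2.1 Data Model

A *graph* is a property graph as in [1]. Its *objects* are vertices and directed edges. Each object $o$ has finitely many labels and finitely many properties $o.a$. Graphs are finite, except in Theorem 6.

The *elements* of a graph are of three kinds: vertices, edges and values. Its values are its property values and the members of $\mathsf{Cst}$. Constructions may add finitely many unused values. Queries do not see these, and we assume that given graphs have none.

A *homomorphism* $h$ maps elements to elements of the same kind, fixes $\mathsf{Cst}$, preserves endpoints and labels, and satisfies $h(o).a=h(o.a)$ whenever $o.a$ is defined. An *embedding* is an injective homomorphism. It is *strong* if every object has the same labels and keys as its image. A graph $G$ is a *retract* of $F$ if there are homomorphisms $G\to F\to G$ that compose to the identity. We say that $F$ *folds onto* a subgraph if some homomorphism from $F$ to that subgraph fixes it pointwise.

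The *product* of a finite nonempty family of graphs consists of the tuples of elements of the same kind. A tuple has a label or a key when all its components do. Endpoints and property values are computed componentwise, and a constant $c$ is identified with $(c,\dots,c)$.

### 2.2 Query Languages

A query in $\mathrm{CQ}[=,\neq]$ consists of a pattern and a finite set of predicates. The pattern has vertex variables and edge variables, and each variable may require a finite set of labels. Unlike [1], we do not allow an alternation of labels such as $a|b$. Predicates are equalities and inequalities between *terms* $x$, $x.a$ and $c$, as in [1]. A predicate holds only if its terms are defined. Queries in $\mathrm{CQ}[=]$ have no inequalities.

The *erasure* $S^-$ of a query $S$ replaces each inequality by the requirement that its terms be defined, which is written $x.a=x.a$. The following is immediate.

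**Property 1.** *Homomorphisms preserve matches of $\mathrm{CQ}[=]$ queries, and embeddings preserve matches of all queries. A match of $S$ in a product is the same as a family of matches of $S^-$ in the factors such that each inequality of $S$ holds in at least one factor.*

We use the usual correspondence between graphs and queries. A graph $G$ has a query $Q_G\in\mathrm{CQ}[=]$, with one variable per object, whose matches are the homomorphisms from $G$. A satisfiable query $S\in\mathrm{CQ}[=]$ has a *canonical graph* $G_S$, obtained by performing the identifications that $S$ forces. Homomorphisms from $G_S$ are the matches of $S$.

### 2.3 Constraint Languages

A *GGD* $S\Rightarrow T$ consists of a *source* query $S$ with at least one variable and a *target* query $T$. It holds if every match of $S$ is *consistent* with some match of $T$, that is, agrees with it on the shared variables. It is an *$n$GGD* if at most $n$ variables are shared. It is a *GFD* if $T$ is just a set of predicates over the variables of $S$. We write $\bot$ for an unsatisfiable target. The suffixes $[=]$ and $[=,\neq]$ indicate the query language. A *model* of a set of constraints is a graph that satisfies all of them.

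We handle PG-Keys through the following result.

**Proposition 2** ([1, Sections 4.1 and 5]).
1. *Finite sets of PG-Keys$[=]$ define the same classes as finite sets of 1GGD$[=]$ and GFD$[=]$.*
2. *Finite sets of PG-Keys$[=,\neq]$ define the same classes as finite sets of 1GGD$[=,\neq]$, and can express every GFD.*

These translations treat one constraint at a time and introduce no alternation. Hence they apply to our queries, and also to infinite sets.

## 3 Erasure and First Results

We start with two standard closure properties.

**Lemma 3.** *The models of a set of GGD$[=]$ with constants in $\mathsf{Cst}$ are closed under products and retracts.*

*Proof.* For products, choose a match of the target in each factor. For a retract $G\to F\to G$, send the match of the source to $F$, match the target there, and send the result back. ∎

**Definition 4 (Erasure).** Let $\Psi$ be a finite set of GGD$[=,\neq]$. Its erasure $\Psi^-$ consists of the constraints $S^-\Rightarrow T^-$ such that $S\Rightarrow T$ is in $\Psi$ and $S$ has a match in some model of $\Psi$. We write $\mathsf{Fd}(\Psi)$ for the set of all GFD$[=]$ with constants in $\mathsf{Cst}$ that $\Psi$ implies.

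Erasure does not increase the number of shared variables.

**Lemma 5.** *Suppose that the models of $\Psi$ are closed under products.*
1. *$\Psi$ implies $\Psi^-$.*
2. *Every graph that satisfies $\mathsf{Fd}(\Psi)$ embeds into a model of $\Psi$.*

*Proof.* (1) Let $S\Rightarrow T$ be in $\Psi$, and let $h_0$ be a match of $S$ in a model $M_0$. If $h$ is a match of $S^-$ in a model $M$, then $(h_0,h)$ is a match of $S$ in the model $M_0\times M$. Take a consistent match of $T$ and project it to $M$.

(2) The empty graph is a model, so let $G\models\mathsf{Fd}(\Psi)$ be nonempty. It violates $Q_G\Rightarrow\bot$. Thus $\Psi$ does not imply this GFD, and $G$ has a homomorphism into a model.

Now take two distinct elements of $G$ of the same kind, not both constants, and terms $t,t'$ that name them. The graph $G$ violates $Q_G\Rightarrow\{t=t'\}$, so some homomorphism into a model separates them. The product of these finitely many homomorphisms is an embedding. ∎

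When infinite graphs are allowed, this is enough to eliminate inequality at every level.

**Theorem 6.** *Let $\Sigma$ be a finite set of GGD$[=]$ and $\Psi$ a finite set of $n$GGD$[=,\neq]$ that are equivalent on finite and countably infinite graphs. Then $\Sigma$ is equivalent, in the same sense, to a finite set of $n$GGD$[=]$ and GFD$[=]$.*

*Proof.* Keep only the labels and keys of $\Sigma\cup\Psi$, and view graphs as first-order structures. Read Definition 4 with infinite models allowed. Lemma 3 and Lemma 5(1) hold with the same proofs, and so does Lemma 5(2) for finite $G$. In particular, $\Sigma$ implies $\Psi^-\cup\mathsf{Fd}(\Psi)$. We prove the converse. By compactness, a finite part of $\mathsf{Fd}(\Psi)$ then suffices.

Let $G\models\Psi^-\cup\mathsf{Fd}(\Psi)$. Every finite subgraph that retains the labels and properties of its objects satisfies $\mathsf{Fd}(\Psi)$, and so embeds into a model. By compactness, $G$ embeds into a countable model $M$. Let $F$ be the union of the graphs $F_j=G\times M^j$ along the embeddings
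$$F_j\to F_{j+1},\qquad (u,v_1,\dots,v_j)\mapsto(u,v_1,\dots,v_j,u).$$

We claim that $F\models\Psi$. Let $S\Rightarrow T$ be in $\Psi$. A match $h$ of $S$ in $F$ is a match in some $F_j$, hence in the model $M^{j+1}$. There it has a consistent match $(\gamma_0,\dots,\gamma_j)$ of $T$. It also follows that $S^-\Rightarrow T^-$ is in $\Psi^-$. So the first component of $h$ has a consistent match $\delta$ of $T^-$ in $G$. By Property 1, $(\delta,\gamma_1,\dots,\gamma_j,\gamma_0)$ is a match of $T$ in $F_{j+1}$, and it is consistent with $h$.

Thus $F\models\Sigma$. The first projection makes $G$ a retract of $F$, so $G\models\Sigma$. ∎

All our separations use the next lemma. It concerns graphs without properties, so it holds whatever constants the constraints mention.

**Lemma 7.** *Let $\Sigma$ be a set of constraints and $G$ a graph without properties.*
1. *If any $m$ objects of $G$ lie in a model of $\Sigma$ onto which $G$ folds, then $G$ satisfies every $m$GGD$[=]$ implied by $\Sigma$.*
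2. *If every subgraph of $G$ with at most $k$ objects embeds into a model of $\Sigma$ without properties, then $G$ satisfies every GFD$[=]$ with at most $k$ variables implied by $\Sigma$.*

*Proof.* (1) Compose a match of the source with a folding that fixes the shared objects, and match the target in the resulting model. (2) A violating match uses at most $k$ objects. It still violates the GFD after the embedding, since distinct objects stay distinct and properties stay undefined. ∎

As a first application, we justify our restriction on patterns.

**Proposition 8.** *If targets may use label alternation, then some finite set of equality-only GGDs is equivalent to a finite set of PG-Keys$[=,\neq]$, but to no set of PG-Keys$[=]$.*

*Proof.* Let $\Sigma$ consist of
$$(x)(y)\Rightarrow x\xrightarrow{a|b}y,\qquad x\xrightarrow{a}y\Rightarrow\{x=y\},\qquad x\xrightarrow{b}y\xrightarrow{b}z\ \wedge\ x\xrightarrow{b}z\Rightarrow\bot .$$
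The last GFD also forbids $b$-loops. Given the two GFDs, the first constraint is therefore equivalent to three statements: there are at most two vertices, each has an $a$-loop, and if there are two then each has an outgoing $b$-edge. These are 1GGD$[=,\neq]$.

Let $G$ consist of two vertices, each with an $a$-loop, and no other edge. It violates $\Sigma$. It folds onto each of its components, which are models, and adding two $b$-edges turns it into a model. By Lemma 7, it satisfies all 1GGD$[=]$ and GFD$[=]$ implied by $\Sigma$. ∎

## 4 One Shared Variable

We return to finite graphs. The results of this section are collected in Theorem 18.

### 4.1 Inclusions

**Proposition 9.** *Let $\Psi$ be a finite set of 1GGD$[=,\neq]$ whose models are closed under products and retracts. If $G$ satisfies $\Psi^-$ and embeds into a model of $\Psi$, then $G$ is a model of $\Psi$.*

The proof of Theorem 6 adds a coordinate whenever it needs a witness, and so never ends. Here we fix the number of coordinates and glue finitely many copies of one product. The gluing must not create a small pattern that could not occur in a larger product. We use the one-site case of Otto's theorem on amalgamation patterns.

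**Theorem 10** (Otto [5, Definition 2.14 and Theorem 4.2]). *Let $A$ be a finite nonempty set, $P$ a set of partial bijections of $A$ closed under inverses, and $k\ge1$. There are a finite set $U$ and a finite nonempty family of bijections $\pi_s:U_s\to A$, called* charts*, whose domains cover $U$, such that:*

- *(a) for every chart $s$ and every $\rho\in P$, some chart $s'$ satisfies $\pi_{s'}\circ\pi_s^{-1}=\rho$;*
- *(b) if $U_s\cap U_{s'}\neq\emptyset$, then $\pi_{s'}\circ\pi_s^{-1}$ is a composition of zero or more members of $P$;*
- *(c) for every $C\subseteq U$ with $|C|\le k$, the hypergraph of the sets $C\cap U_s$ is acyclic.*

The finite groupoids on which this theorem rests are constructed in [6], which corrects an earlier construction. We use (c) in its running-intersection form [8]: $C$ is covered by charts $s_1,\dots,s_r$ such that for each $i>1$ there is $j<i$ with
$$C\cap U_{s_i}\cap(U_{s_1}\cup\dots\cup U_{s_{i-1}})\subseteq U_{s_j}. \tag{1}$$

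Fix $\Psi$ and $G$ as in Proposition 9, and a model $M$ into which $G$ embeds. We identify the elements of $G$ with their images in $M$.

**Pointed products.** For a finite set $X$ with a distinguished point $*$, let
$$F_X=G\times M^{X\setminus\{*\}}.$$
Its elements are the functions $f:X\to M$ whose values are all of one kind and that satisfy $f(*)\in G$. The graph $F_X$ embeds into the model $M^X$.

A *cover* $q:Y\twoheadrightarrow X$ is a surjection with $q(*)=*$. It induces a map $q^\sharp:F_X\to F_Y$, $f\mapsto f\circ q$, which repeats coordinates. This is a strong embedding, because every label or key that $f(*)$ has in $G$ is also present in $M$.

Let $k\geq 1$ bound the number of terms in each source of $\Psi$, counting all its variables, and the number of inequalities in each target. Fix a pointed set $Y$ of size $1+|M|+k$, where $|M|$ counts all elements of $M$. Two covers $q,q':Y\twoheadrightarrow X$ define a partial bijection of $F_Y$,
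$$\rho_{q,q'}:\ f\circ q\mapsto f\circ q'\qquad(f\in F_X),$$
which we call a *link*. A link is an isomorphism between two strongly embedded copies of $F_X$. It preserves the coordinate $*$. It also fixes the *diagonal*, which consists of the constant functions with a value in $G$.

**Lemma 11.** *The identity is a link, and links are closed under inverses and composition.*

*Proof.* Only composition needs an argument. Consider $\rho_{q_1,q_1'}$ followed by $\rho_{q_2,q_2'}$, where $q_i,q_i':Y\twoheadrightarrow X_i$. Let $q:Y\twoheadrightarrow X$ be the quotient by the least equivalence that contains the kernels of $q_1'$ and $q_2$. Write $q=r_1\circ q_1'=r_2\circ q_2$. A function on $Y$ factors through both $q_1'$ and $q_2$ exactly when it factors through $q$. Hence the composition is $\rho_{r_1\circ q_1,\;r_2\circ q_2'}$. ∎

**Construction of $F$.** Apply Theorem 10 to the elements of $F_Y$, the set of all links, and $k$. By Lemma 11, the transition $\pi_{s'}\circ\pi_s^{-1}$ between overlapping charts is a link. So two charts overlap exactly when their inverses agree on the diagonal, and overlapping is an equivalence relation. We keep the charts of one equivalence class and the elements that they cover. Properties (a)–(c) still hold.

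Each chart makes $U_s$ a copy of $F_Y$. Since all transitions are links, the kind, labels, endpoints and properties of an element do not depend on the chart. This defines a finite graph $F$ in which each $\pi_s^{-1}$ is a strong embedding.

The diagonal gives a homomorphism $G\to F$. The map $c\mapsto\pi_s(c)(*)$ does not depend on the chart $s$ containing $c$, and gives a homomorphism $F\to G$. Thus $G$ is a retract of $F$.

The next lemma places every small part of $F$ inside a pointed product, without identifying any two elements.

**Lemma 12.** *Let $C$ be a nonempty set of at most $k$ elements of $F$. There are charts $s_1,\dots,s_r$ covering $C$, a pointed set $Z$, covers $q_i:Z\twoheadrightarrow Y$, and an injective map $g:C\to F_Z$ that agrees with $q_i^\sharp\circ\pi_{s_i}$ on $C\cap U_{s_i}$ for every $i$.*

*Proof.* Take charts satisfying (1) and add them one at a time. For the first, let $Z=Y$ and let $q_1$ be the identity.

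Suppose that the charts before $s_i$ have been treated, and call the elements of $C$ that they cover *old*. Take $j<i$ as in (1), and write $\pi_{s_i}\circ\pi_{s_j}^{-1}=\rho_{p,p'}$ with $p,p':Y\twoheadrightarrow X$. Let
$$Z'=\{(z,y)\in Z\times Y\mid p(q_j(z))=p'(y)\},$$
pointed at $(*,*)$. Its projections $\mathrm{pr}_1$ and $\mathrm{pr}_2$ are covers. For $f\in F_Z$ and $f'\in F_Y$,
$$f\circ\mathrm{pr}_1=f'\circ\mathrm{pr}_2\iff f=e\circ p\circ q_j\text{ and }f'=e\circ p'\text{ for some }e\in F_X. \tag{2}$$
Indeed, the left side says that $f$ and $f'$ take a single common value over each point of $X$.

Replace $Z$ by $Z'$, compose the earlier covers with $\mathrm{pr}_1$, and put $q_i=\mathrm{pr}_2$. By (1), an old element of $U_{s_i}$ lies in $U_{s_j}$. Its images under $\pi_{s_j}$ and $\pi_{s_i}$ are then $e\circ p$ and $e\circ p'$ for some $e$. By (2), the two definitions of $g$ agree on it.

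The extended map is injective on the old elements and on $C\cap U_{s_i}$. Suppose that $c\in C\cap U_{s_i}$ has the same image as an old element. By (2), $\pi_{s_i}(c)$ is in the range of $\rho_{p,p'}$. Hence $c\in U_{s_j}$, so $c$ is itself old. This proves injectivity. ∎

*Proof of Proposition 9.* Since $G$ is a retract of $F$, it suffices to prove $F\models\Psi$. Let $S\Rightarrow T$ be in $\Psi$ and let $h$ be a match of $S$ in $F$.

**Moving the match to a product.** Apply Lemma 12 to the set $C$ of values that the terms of $S$ take under $h$. A chart that contains an object also contains its endpoints and property values. On each of the chosen charts, $g$ agrees with an embedding. Since $g$ is also injective, $g\circ h$ is a match of $S$ in $F_Z$, hence in the model $M^Z$.

Therefore $T$ has a match $(\gamma_z)_{z\in Z}$ in $M^Z$ consistent with $g\circ h$. Moreover, $S^-\Rightarrow T^-$ is in $\Psi^-$. So $T^-$ has a match $\delta$ in $G$ consistent with the coordinate $*$ of $g\circ h$.

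**Reducing the number of coordinates.** Suppose that a variable $x$ is shared. Choose $i$ with $h(x)\in U_{s_i}$, and put $f=\pi_{s_i}(h(x))$. Then $\gamma_z(x)=f(q_i(z))$ and $\delta(x)=f(*)$. Let $X=f(Y)\subseteq M$, pointed at $f(*)$.

Since $|Y\setminus\{*\}|=|M|+k$, there is a map $\zeta:Y\setminus\{*\}\to Z$ such that:

- every inequality of $T$ holds in some $\gamma_{\zeta(y)}$;
- every element of $X$ equals some $\gamma_{\zeta(y)}(x)$.

Put $\delta$ in coordinate $*$ and $\gamma_{\zeta(y)}$ in each other coordinate $y$. By Property 1, this is a match $\gamma'$ of $T$ in $F_Y$.

**Returning to $F$.** Let $f'=\gamma'(x)$. Both $f$ and $f'$ are covers $Y\twoheadrightarrow X$. The inclusion $X\to M$ is an element of $F_X$, so the link $\rho_{f,f'}$ sends $f$ to $f'$. By (a), some chart $s'$ satisfies $\pi_{s'}(h(x))=f'$. Then $\pi_{s'}^{-1}\circ\gamma'$ is a match of $T$ in $F$ consistent with $h$.

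If no variable is shared, impose only the first condition on $\zeta$ and use any chart. ∎

Together with Lemmas 3 and 5, this gives the preservation theorem.

**Corollary 13.** *A finite set $\Psi$ of 1GGD$[=,\neq]$ is equivalent to $\Psi^-\cup\mathsf{Fd}(\Psi)$ if and only if its models are closed under products and retracts.*

We next turn Proposition 9 into a test. Call a finite set $\Sigma$ of GGD$[=]$ *terminating* if every graph $W$ that has a homomorphism into a model has a *universal* one. This is a homomorphism from $W$ into a finite model through which all homomorphisms from $W$ into models factor. If the chase with $\Sigma$ stops on every graph, then $\Sigma$ is terminating, and the chase computes the universal homomorphism or reports that none exists [9].

**Definition 14.** Let $\Sigma$ be terminating and let $S\Rightarrow T$ be in $\Sigma$. If $S$ has no match in a model, the constraint *passes the test*.

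Otherwise, let $u:G_S\to M$ be universal. For each variable $x$ of $S$, let $Q_x$ be a fresh copy of $Q_M$ with a predicate equating $x$ to the variable for $u(x)$. Let $W$ be the canonical graph of $S\wedge\bigwedge_xQ_x$. Thus $W$ is $G_S$ with a copy of $M$ attached at each variable.

There is a homomorphism $\varphi:W\to M$ that is the identity on each copy, so $W$ has a universal homomorphism $w$. Let $H$ be the image of $w$, with only the labels and properties that come from $W$. The constraint *passes the test* if the resulting match of $S$ in $H$ is consistent with a match of $T$ in $H$.

**Proposition 15.** *For a terminating set $\Sigma$, the following are equivalent.*
1. *$\Sigma$ is equivalent to a finite set of PG-Keys$[=,\neq]$.*
2. *Every constraint of $\Sigma$ passes the test.*
3. *$\Sigma$ is equivalent to a finite set of PG-Keys$[=]$.*

*Proof.* (1 ⇒ 2) Let $\Psi$ be an equivalent finite set of 1GGD$[=,\neq]$. We may rename the nonconstant values in Definition 14 so that they avoid the constants of $\Psi$. The graph $H$ embeds into a model. By Proposition 9, it suffices to show $H\models\Psi^-$, for then $H\models\Sigma$.

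By universality, $\varphi=\varphi'\circ w$ for some $\varphi'$. Every object of $H$ lies in the image of one of the copy maps $i_x:M\to H$, and $\varphi'\circ i_x$ is the identity.

Take a constraint of $\Psi^-$ and a match $h$ of its source in $H$. Choose $x$ such that the shared object, if there is one, lies in the image of $i_x$. By Lemma 5, $M\models\Psi^-$, so $\varphi'\circ h$ has a consistent match $\gamma$ of the target in $M$. Then $i_x\circ\gamma$ is consistent with $h$.

(2 ⇒ 3) If $S$ has no match in a model, replace $S\Rightarrow T$ by $S\Rightarrow\bot$. Otherwise, replace it by the 1GGDs $S\Rightarrow Q_x$ and by the GFD with source $Q_W$ that equates all terms identified by $w$. These follow from $\Sigma$ by universality.

Conversely, in a graph that satisfies them, every match of $S$ extends to a homomorphism from $W$, and this homomorphism factors through $H$. The match of $T$ in $H$ then provides the required witness. Proposition 2 turns the new constraints into PG-Keys$[=]$.

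(3 ⇒ 1) is immediate. ∎

For instance, consider the GGD of [1] that makes the creator of a message a member of its forum:
$$z\xrightarrow{\texttt{containerOf}}y\xrightarrow{\texttt{hasCreator}}x\ \Rightarrow\ z\xrightarrow{\texttt{hasMember}}x .$$
Here $M$ is a triangle, and $H=W$ is the source path with five triangles attached. None of them has an edge from $z$ to $x$. So no finite set of PG-Keys expresses this GGD, even with inequality. Now add the GFD that a message has at most one creator. In the triangle attached to the first edge, the third vertex merges with $x$, and the two constraints together become expressible.

### 4.2 Separations

We show that Proposition 15 fails without termination. Our examples are easier to read as relational rules, so we first describe an encoding.

An *instance* $I$ is a finite set of facts of arity at most four. Its graph $\langle I\rangle$ has a vertex for each element of $I$. For each fact $R(v_1,\dots,v_r)$, it also has a vertex labeled $R$, with an edge labeled $i$ to each $v_i$. Conversely, every graph determines an instance, made of the facts that it displays in this way. Let $\Phi$ be the four GFDs saying that a vertex has at most one $i$-successor, for $i\in[4]$.

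A relational rule becomes a GGD when each atom is replaced by its pattern. A graph satisfies this GGD exactly when its instance satisfies the rule. Rules whose head consists of equalities become GFDs.

The *frontier* of a rule is the set of variables common to its body and head. If $n$ body atoms cover the frontier, the rule can be written as an $n$GGD in the presence of $\Phi$. To do so, repeat these atoms in the target and share only their $n$ fact vertices. By $\Phi$, these vertices determine the arguments.

Each object of $\langle I\rangle$ belongs to the graph of a single fact, so Lemma 7 takes the following form.

**Lemma 16.** *Let $\Theta$ be a set of rules and $I$ an instance.*
1. *If any $m$ facts of $I$ lie in a subinstance that satisfies $\Theta$ and onto which $I$ folds, then $\langle I\rangle$ satisfies every $m$GGD$[=]$ implied by $\Phi\cup\Theta$.*
2. *If any $k$ facts of $I$ lie in some instance satisfying $\Theta$, then $\langle I\rangle$ satisfies every GFD$[=]$ with at most $k$ variables implied by $\Phi\cup\Theta$.*

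**Proposition 17.** *Some finite set of GGD$[=]$ is equivalent to a finite set of PG-Keys$[=,\neq]$, but to no finite set of PG-Keys$[=]$.*

*Proof.* Each underscore below is a fresh variable, and variables that occur only in a head are existential. Let $\Gamma$ consist of the following rules.

$$
\begin{aligned}
&\text{(a1)} & N(x,y,\_)&\Rightarrow N(y,\_,\_)\\
&\text{(a2)} & N(x,y,u)\wedge N(x,y',u')&\Rightarrow y=y'\wedge u=u'\\
&\text{(a3)} & N(x,y,u)\wedge N(x',y',u)\wedge N(y,\_,v)\wedge N(y',\_,v')&\Rightarrow v=v'\\
&\text{(a4)} & N(x,\_,\_)&\Rightarrow P(x,x)\\
&\text{(a5)} & P(x,y)&\Rightarrow N(y,y',\_)\wedge P(x,y')\\
&\text{(a6)} & P(x,y)&\Rightarrow N(x,w,\_)\wedge W(x,y,w)\\
&\text{(a7)} & W(x,y,w)&\Rightarrow N(w,w',\_)\wedge W(x,y,w')\\
&\text{(a8)} & W(x,y,w)\wedge W(x',y,w')\wedge\textstyle\bigwedge_{z\in\{x,x',w,w'\}}N(z,\_,u)&\Rightarrow x=x'
\end{aligned}
$$

Read $N(x,y,u)$ as saying that the *node* $x$ has successor $s(x)=y$ and belongs to the *class* $u$. By (a1)–(a3), $s$ is a function on nodes and induces a function on classes. Consider two further rules:

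$$
\begin{aligned}
\sigma:\quad& N(x,\_,u)\wedge N(x',\_,u)\Rightarrow P(x,y)\wedge P(x',y),\\
\psi:\quad& N(x,\_,u)\wedge N(x',\_,u)\wedge x\ne x'\\
&\qquad\Rightarrow N(z,\_,u)\wedge N(z',\_,u)\wedge z\ne z'\wedge P(z,y)\wedge P(z',y).
\end{aligned}
$$

Let $\Sigma=\Phi\cup\Gamma\cup\{\sigma\}$ and $\Psi=\Phi\cup\Gamma\cup\{\psi\}$. Each rule of $\Psi$ is a GFD or has its frontier in one body atom. Hence $\Psi$ is expressible in PG-Keys$[=,\neq]$.

**Equivalence of $\Sigma$ and $\Psi$.** Clearly $\sigma$ implies $\psi$. Conversely, consider a finite instance of $\Gamma\cup\{\psi\}$, and a class fixed by $s^j$ for some $j\ge1$. If this class has two nodes, then $\psi$ gives nodes $z\neq z'$ in it with $P(z,y)$ and $P(z',y)$. Rules (a6) and (a7) give $W(z,y,s^j(z))$ and $W(z',y,s^j(z'))$, contradicting (a8). So every periodic class is a singleton.

By finiteness, every class eventually reaches a periodic one. Two nodes $x,x'$ of the same class therefore satisfy $s^i(x)=s^i(x')$ for some $i$. By (a4) and (a5), this node witnesses $\sigma$.

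**An instance that violates $\Sigma$.** Suppose that $\Sigma$ is equivalent to a finite set $\Delta$ of 1GGD$[=]$ and GFD$[=]$, each with at most $k$ variables, where $k\geq1$. Put $L=3k+1$.

Let $I$ have the nodes $(b,i)\in\{0,1\}\times\mathbb Z_L$, where $b$ is the *side* of the node. Its $N$-facts are $N((b,i),(b,i+1),i)$. The relations $P$ and $W$ hold on all tuples of nodes from a single side. The nodes $(0,0)$ and $(1,0)$ violate $\sigma$.

**Proof that $\langle I\rangle\models\Delta$.** The facts of one side satisfy $\Gamma\cup\{\sigma\}$, since their classes are singletons. The instance $I$ folds onto each side, and each fact belongs to a side. By Lemma 16(1), the 1GGDs of $\Delta$ hold.

For the GFDs, take any $k$ facts of $I$. They mention at most $3k$ residues, so by rotation we may assume that they avoid $L-1$. We extend them to an instance $I'$, whose nodes are the $(b,i)$ with $0\le i\le L-2$ and a new node $\infty$ on neither side.

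- The nodes $(b,L-2)$ and $\infty$ have successor $\infty$, and $\infty$ has a class of its own. Other successors and classes are unchanged.
- $P(x,y)$ holds if $x$ and $y$ are on the same side, or if $y=\infty$.
- $W(x,y,w)$ holds if $x$ and $y$ are on the same side and $w$ is on that side or is $\infty$. In addition, $W(x,\infty,s^j(x))$ holds for every node $x$ and all $j\ge1$.

Rules (a1)–(a7) hold by construction, and $\infty$ witnesses $\sigma$. For (a8), distinct nodes $x,x'$ of one class lie on different sides, which forces $y=\infty$. Then $w=s^j(x)$ with $j\ge1$, so $w$ is not in the class of $x$. Hence $I'$ satisfies $\Gamma\cup\{\sigma\}$.

By Lemma 16(2), the GFDs of $\Delta$ hold as well. Thus $\langle I\rangle$ satisfies $\Delta$ but not $\Sigma$, a contradiction. ∎

Combining Corollary 13 with Propositions 2, 15 and 17 answers our question for PG-Keys.

**Theorem 18.** *Consider finite graphs and conjunctive patterns without label alternation. Let $\Sigma$ be a finite set of GGD$[=]$.*
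1. *If $\Sigma$ is equivalent to a finite set of PG-Keys$[=,\neq]$, then it is equivalent to finitely many 1GGD$[=]$ together with a possibly infinite set of GFD$[=]$. In particular, it is equivalent to a possibly infinite set of PG-Keys$[=]$.*
2. *For some such $\Sigma$, no finite set of PG-Keys$[=]$ suffices.*
3. *If the chase with $\Sigma$ stops on every graph, then $\Sigma$ is expressible by finitely many PG-Keys$[=,\neq]$ exactly when it is expressible by finitely many PG-Keys$[=]$. For such inputs, this is decidable and the keys can be computed.*

## 5 Two Shared Variables

With one shared variable, the only obstacle to eliminating inequality is the number of GFDs. We now show that with two, infinite sets of constraints do not help, and neither does any fixed number of additional shared variables.

The construction reduces a rule with many shared variables to the case where each variable has at most two relevant values. That case is handled by counting. The reduction is an induction, and this is where finiteness enters.

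Fix $m\ge1$ and let $p=4m+1$. We use unary relations $X,Y_1,\dots,Y_p$, binary relations $\mathit{Own}$ and $\mathit{In}$, a ternary relation $E$, and 4-ary relations $\mathit{Split}$, $\mathit{Meet}$ and $D$. We write $y\sim_xy'$ for $E(x,y,v)\wedge E(x,y',v)$, with $v$ fresh. Let $\Gamma$ consist of the following rules, for all $i\in[p]$ and $j\in[3]$.

$$
\begin{aligned}
&\text{(b1)} && X(x)\wedge Y_i(y)\Rightarrow E(x,y,\_)\\
&\text{(b2)} && E(x,y,v)\wedge E(x,y,v')\Rightarrow v=v'\\
&\text{(b3)} && X(x)\wedge Y_i(y_1)\wedge Y_i(y_2)\wedge Y_i(y_3)\Rightarrow \mathit{Split}(x,x_1,x_2,x_3)\\
&&&\qquad\wedge\textstyle\bigwedge_{l\in[3]}X(x_l)\wedge y_2\sim_{x_1}y_3\wedge y_1\sim_{x_2}y_3\wedge y_1\sim_{x_3}y_2\\
&\text{(b4)} && \mathit{Split}(x,x_1,x_2,x_3)\wedge y\sim_xy'\Rightarrow y\sim_{x_j}y'\\
&\text{(b5)} && \mathit{Split}(x,x_1,x_2,x_3)\wedge\textstyle\bigwedge_{l\in[3]}\mathit{Own}(x_l,t_l)\Rightarrow \mathit{Own}(x,t)\wedge \mathit{Meet}(t,t_1,t_2,t_3)\\
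&\text{(b6)} && \mathit{Meet}(t,t_1,t_2,t_3)\wedge\textstyle\bigwedge_{l\in[3]}\mathit{In}(y,t_l)\Rightarrow \mathit{In}(y,t)\\
&\text{(b7)} && \mathit{Own}(x,t)\wedge \mathit{In}(y,t)\wedge y\sim_xy'\Rightarrow \mathit{In}(y',t)\\
&\text{(b8)} && R(\dots,y,\dots)\Rightarrow D(y,y,y,y)\qquad\text{for every relation }R\text{ and every position}\\
&\text{(b9)} && D(y_1,y_2,y_3,y_4)\wedge D(y,y,y,y)\Rightarrow D(y_2,y_3,y_4,y)
\end{aligned}
$$

Informally, each $x\in X$ defines an equivalence on every $Y_i$, and owns some sets $t$ that are closed under these equivalences. The rule with many shared variables says that these sets cover all tuples:
$$\sigma:\quad X(x)\wedge\bigwedge_{i\in[p]}Y_i(y_i)\ \Rightarrow\ \mathit{Own}(x,t)\wedge\bigwedge_{i\in[p]}\mathit{In}(y_i,t).$$

For $A\subseteq[p]$, let $B_A(x,\bar y,\bar v)$ be the query
$$X(x)\wedge\bigwedge_{i\in[p]}\big(Y_i(y_i^0)\wedge Y_i(y_i^1)\big)\wedge\bigwedge_{i\in A}\big(E(x,y_i^0,v_i^0)\wedge E(x,y_i^1,v_i^1)\wedge v_i^0\ne v_i^1\big).$$
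It selects two members of each $Y_i$, which must be inequivalent when $i\in A$. The counting rules have the single frontier variable $x$:
$$\psi_A:\quad B_A(x,\bar y,\bar v)\ \Rightarrow\ B_A(x,\bar z,\bar w)\wedge\bigwedge_{\varepsilon\in\{0,1\}^p}\Big(\mathit{Own}(x,t_\varepsilon)\wedge\bigwedge_{i\in[p]}\mathit{In}(z_i^{\varepsilon_i},t_\varepsilon)\Big).$$

Let $\Sigma_m=\Phi\cup\Gamma\cup\{\sigma\}$.

**Lemma 19.** *$\Sigma_m$ is equivalent to a finite set of PG-Keys$[=,\neq]$ together with one 2GGD$[=]$.*

*Proof.* We first show that $\sigma$ can be replaced by the rules $\psi_A$. It implies each of them, by taking $\bar z=\bar y$ and $\bar w=\bar v$.

Conversely, consider a finite instance of $\Gamma$ and all $\psi_A$, and fix $y_i\in Y_i$ for $i\in[p]$. By (b1) and (b2), $\sim_x$ is an equivalence on each $Y_i$ for every $x\in X$. We prove that $x$ owns a set containing all the $y_i$, by induction on the sum over $i$ of the number of $\sim_x$-classes of $Y_i$.

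*Case 1: some $Y_i$ has at least three classes.* Apply (b3) to three pairwise inequivalent members of $Y_i$. By (b4), each resulting $\sim_{x_j}$ is at least as coarse as $\sim_x$ on all of $Y_1,\dots,Y_p$. It is strictly coarser on $Y_i$. By induction, each $x_j$ owns a set $t_j$ containing $y_1,\dots,y_p$. Rules (b5) and (b6) give such a set for $x$.

*Case 2: every $Y_i$ has at most two classes.* Let $A$ be the set of indices $i$ for which there are exactly two. The body of $\psi_A$ has a match at $x$. In a match of its head, $\{z_i^0,z_i^1\}$ meets every class of $Y_i$. Choose $\varepsilon$ such that $z_i^{\varepsilon_i}\sim_xy_i$ for all $i$. By (b7), $t_\varepsilon$ contains every $y_i$.

It remains to count shared variables. By (b8) and (b9), $D$ contains all 4-tuples of elements. Rules (b1) and (b3)–(b7) have at most four frontier variables. We may therefore add to each of their bodies a $D$-atom that covers the frontier. Rule (b2) is a GFD. The frontiers of (b8) and of the $\psi_A$ already lie in one atom. Only (b9) needs two atoms, and it becomes a 2GGD$[=]$. ∎

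**Lemma 20.** *$\Sigma_m$ is not equivalent to any set of $m$GGD$[=]$ and GFD$[=]$.*

*Proof.* Define an instance $I$ as follows, writing $Y=\bigcup_iY_i$.

- $X=\{a,b\}$ and $Y_i=\{0_i,1_i\}$.
- $E(a,y,y)$ and $E(b,y,\bullet)$ hold for all $y\in Y$. Thus $\sim_a$ is equality on $Y$, and $\sim_b$ relates all members of $Y$.
- $\mathit{Split}$ consists of $(a,a,b,b)$, $(a,b,a,b)$, $(a,b,b,a)$ and $(b,b,b,b)$.
- The element $a$ owns $\tau_1,\dots,\tau_p$, and $b$ owns $\top$.
- The set $\tau_i$ contains $Y\setminus\{0_i\}$, and $\top$ contains $Y$.
- $\mathit{Meet}$ consists of $(t,t,\top,\top)$, $(t,\top,t,\top)$ and $(t,\top,\top,t)$, for all $t\in\{\tau_1,\dots,\tau_p,\top\}$.
- $D$ contains all 4-tuples of elements.

We check that $I\models\Gamma$. For (b3) at $a$, two of the three members of $Y_i$ coincide. Choose the split that has $a$ in the position corresponding to this pair. At $b$, use $(b,b,b,b)$. For (b5), at least two of $t_1,t_2,t_3$ are $\top$, and the remaining one is a witness. The other rules are immediate. However, $I$ violates $\sigma$ at $(a,0_1,\dots,0_p)$.

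Adding the fact $\mathit{Own}(a,\top)$ preserves $\Gamma$ and makes $\sigma$ true. By Lemma 16(2), $\langle I\rangle$ satisfies every GFD$[=]$ implied by $\Sigma_m$.

Let $J_i$ consist of the facts that do not mention $0_i$. Sending $0_i$ to $1_i$ and fixing everything else folds $I$ onto $J_i$. As a retract of $I$, the instance $J_i$ satisfies $\Gamma$. It also satisfies $\sigma$, with witness $\tau_i$ for $a$ and $\top$ for $b$.

Any $m$ facts mention at most $4m<p$ elements, so they lie in some $J_i$. By Lemma 16(1), $\langle I\rangle$ satisfies every $m$GGD$[=]$ implied by $\Sigma_m$. Since it violates $\Sigma_m$, the lemma follows. ∎

**Theorem 21.** *On finite graphs, for every $m\ge1$, some finite set of GGD$[=]$ is equivalent to a finite set of 2GGD$[=,\neq]$, but to no finite or infinite set of $m$GGD$[=]$ and GFD$[=]$. The equivalent set can be chosen to consist of PG-Keys$[=,\neq]$ and a single 2GGD$[=]$.*

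## 6 Related Work

Our starting point is the work of Dumbrava et al. [1]. They establish one hierarchy with inequality and one without, but do not consider the intersection of the two. The foldings of Lemma 7 generalize arguments in their separation proofs. The rules $\psi_A$ extend their simulation of GFD by `SINGLETON` and `MANDATORY` from one possible value to two.

The relational counterparts of 1GGD are frontier-one and frontier-guarded rules [10]. The result closest to ours is due to Bárány, Benedikt and ten Cate [11]: the tuple-generating dependencies expressible in guarded negation logic are the frontier-guarded ones. That logic has neither unguarded inequalities nor general key constraints, and their interaction is the subject of this paper. The graph $W$ of Definition 14 resembles their squid-like extensions.

Zhang, Zhang and Jiang [12] characterize frontier-guardedness among tuple-generating dependencies by preservation under isomorphic unions, also in the finite. That characterization covers neither equality-generating dependencies nor inequality. Console, Kolaitis and Pieris [13] and Kolaitis and Pieris [14] characterize axiomatizability by dependencies through products, criticality and locality. Corollary 13 instead starts from a definition with inequality and retains its single shared variable.

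Several of our tools are classical. The use of products to combine inequalities goes back to McKinsey [15], and Lemma 5(2) is the standard embedding argument for universal Horn classes. The graph in Theorem 6 is a variant of a filtered Boolean power [16]. Otto developed locally acyclic finite structures as substitutes for infinite unfoldings in preservation theorems [7, 5]. Our contribution in Section 4.1 is a system of overlaps for which local acyclicity also preserves inequalities. Finally, it has long been known that finite and unrestricted implication differ when functional dependencies meet existential rules [17]. Proposition 17 and Theorem 21 show such a difference in expressive power.

## 7 Conclusion and Perspectives

For equality-only conjunctive constraints without label alternation, `EXCLUSIVE` and `SINGLETON` account for everything that inequality adds to PG-Keys, up to the finiteness of the set of keys. On finite graphs, no such statement holds for two shared variables. Three questions remain open.

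**Path queries.** In Proposition 17, the missing GFDs say that a class on a cycle of length $j$ is a singleton, for each $j$. A single GFD with a two-way regular path query expresses all of them. We do not know whether such queries always give a finite set in Theorem 18.

**Complexity.** The test of Definition 14 runs the chase twice per constraint. The exact complexity of expressibility for standard terminating classes remains to be determined.

**Termination with more shared variables.** We do not know whether termination restores the elimination of inequality on finite graphs for $n\ge2$. Our gluing provides witnesses inside single charts, and two shared objects need not lie in a common chart.
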